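\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{tikz}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp smoothing of the Markov, Chebyshev,\\ and Chernoff inequalities for random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber showed that adding symmetric noise to a real random variable halves the Markov, Chebyshev, and Chernoff bounds. We show that this is the case $d=1$ of a theorem that holds for every norm on $\real^d$ with the factor $1-2^{-d}$. That factor is optimal exactly when the unit ball is a parallelotope. For the Euclidean norm in every dimension $d\geq 3$, we find the best factor for all three inequalities, and show that it is attained by noise uniform on a sphere. For Chebyshev's inequality in $\real^3$ it is $16/27$. Smoothing also helps in Hilbert space. If the covariance has eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, the best noise lowers the numerator of Chebyshev's bound by an amount of order $\sum_i\lambda_i/i$, with sharp asymptotic constant $2$.
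\end{abstract}

\section{Introduction}

The inequalities of Markov, Chebyshev, and Chernoff bound the chance that an estimate misses its target by a given tolerance. For a real-valued estimate, adding a little noise gives a better guarantee. This paper determines how much can be gained in this way when the estimate is a vector.

\paragraph{The three inequalities}
Fix a tolerance $a>0$. Call $\psi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is convex, strictly increasing, continuously differentiable on $(0,\infty)$, and
\[
p:=\frac{a\psi'(a)}{\psi(a)}\geq 1.
\]
Call the gauge \emph{regular} if $s\psi'(s)/\psi(s)$ is nondecreasing in $s$. Every random vector $X$ satisfies
\begin{equation}
\label{EQN:classical}
\prob(\|X\|\geq a)\leq \mean[\psi(\|X\|)]/\psi(a).
\end{equation}
Markov's inequality is the case $\psi(s)=s$. Chebyshev's is the case $\psi(s)=s^2$, applied to $X-\mean[X]$. Chernoff's is the case $\psi(s)=e^{ts}$ with $ta\geq1$. These three gauges are regular, and so are $s^p$ for $p\geq 1$ and $e^{ts}-1$ for $t>0$.

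A \emph{noise} is a random vector $U$ independent of $X$. Say that $U$ \emph{achieves the factor} $K$ if
\begin{equation}
\label{EQN:factor}
\prob(\|X+U\|\geq a)\leq K\,\mean[\psi(\|X\|)]/\psi(a)\qquad\text{for every } X.
\end{equation}
Each noise constructed below is bounded and symmetric, so adding it preserves the mean. Our lower bounds apply to all noises, symmetric or not.

\paragraph{Smoothing on the line}
Huber~\cite{huber} obtained the factor $1/2$ for real $X$, using noise uniform on a centered interval of half-width $a$ for Markov, $a/2$ for Chebyshev, and $1/t$ for Chernoff. His method is to choose the width so that the smoothed indicator function touches a multiple of the gauge, and we use the same tangency idea in Sections~\ref{SEC:norm} and~\ref{SEC:euclid}. Applying his result to each coordinate is not enough for vectors. With $d$ coordinates of equal variance and the Euclidean norm, a union bound gives the Chebyshev factor $d/2$, which is no gain once $d\geq2$.

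\paragraph{Random thresholds}
Ramdas and Manole~\cite{ramdasmanole} later showed that $\prob(Y\geq aV)\leq\mean[Y]/a$ for $Y\geq0$ and an independent $V$ uniform on $[0,1]$. They derived randomized Chebyshev and Chernoff bounds from this, and matrix versions appear in~\cite{malekian,wangramdas}. Taking $Y=\psi(\|X\|)$ gives a statement in any dimension, but about a ball of random radius. In~\eqref{EQN:factor} the radius is fixed and only the center moves. A move that helps in one direction hurts in others, so the answer depends on the shape of the ball.

\paragraph{Smoothing for vectors}
There are three main results.
\begin{enumerate}
\item For every norm on $\real^d$ and every gauge, uniform noise on a ball achieves the factor $1-2^{-d}$ (Theorem~\ref{THM:norm}). At $d=1$ this returns Huber's three inequalities with his three intervals. A smaller factor is possible unless the unit ball is a parallelotope (Lemma~\ref{LEM:cube}).
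\item For the Euclidean norm, $d\geq3$, and every regular gauge, Theorem~\ref{THM:euclid} gives the best factor and a noise that achieves it. For Chebyshev's inequality the factor is
\begin{equation}
\label{EQN:Cd}
C_d=\max_{0\leq c<1}(1-c^2)\,\prob(\Theta_1\leq c),
\end{equation}
where $\Theta$ is uniform on the unit sphere of $\real^d$.
\item In Hilbert space, smoothing allows the norm on the right of~\eqref{EQN:classical} to be replaced by a smaller one (Theorem~\ref{THM:hilbert}). If the covariance has eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ with sum at most $a^2$, then the best smoothed Chebyshev bound is $(\sum_i\lambda_i-S)/a^2$, where $S$ is within absolute constant factors of $\Lambda=\sum_i\lambda_i/i$. Moreover $S/\Lambda\to2$ as $\Lambda/\lambda_1\to\infty$ (Theorem~\ref{THM:covariance}).
\end{enumerate}
The exact factor for the Euclidean plane is not determined here. For Chebyshev's inequality we show that it lies between $0.544$ and $0.593$.

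\paragraph{Sample averages}
Write $|\cdot|$ for the Euclidean norm and $\var(X)=\mean[|X-\mean[X]|^2]$. Let $X$ be the average of $n$ uncorrelated vectors $Y_i$ with mean $\mu$ and $\var(Y_i)=\sigma^2$. Chebyshev's inequality guarantees $\prob(|X-\mu|\geq a)\leq\delta$ once $n\geq\sigma^2/(a^2\delta)$. In $\real^3$, the unbiased estimate $X+U$ has the same guarantee once $n\geq(16/27)\sigma^2/(a^2\delta)$.

\section{Smoothing in any norm}
\label{SEC:norm}

Dividing $X$ and $U$ by $a$, and replacing $\psi(s)$ by $\psi(as)/\psi(a)$, changes neither $p$ nor the factor achieved. So in all proofs we take $a=1$ and $\psi(1)=1$. Convexity then gives
\begin{equation}
\label{EQN:tangent}
\psi(s)\geq 1+p(s-1).
\end{equation}
The smoothed indicator function is $f_U(x)=\prob(\|x+U\|\geq1)$. Upper bounds come from conditioning on $X$, and lower bounds from conditioning on $U$.

\begin{lemma}
\label{LEM:basic}
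Let $a=\psi(1)=1$. A noise $U$ achieves the factor $K$ if and only if $f_U(x)\leq K\psi(\|x\|)$ for all $x$. If some $X$ has $\prob(\|X+u\|\geq1)\geq q>0$ for every vector $u$, then no noise achieves a factor below $q/\mean[\psi(\|X\|)]$.
\end{lemma}

\begin{proof}
By independence, $\prob(\|X+U\|\geq1)=\mean[f_U(X)]$. So the pointwise bound is sufficient, and constant $X$ shows that it is necessary. For the second claim, average over $u$ to get $\prob(\|X+U\|\geq1)\geq q$.
\end{proof}

Suppose $U$ is uniform on a ball of radius $r\leq1$ and $\|x\|=1$. The part of that ball which moves $x$ inside the unit ball contains a ball of radius $r/2$, so it has probability at least $2^{-d}$. This is the volume estimate behind Nasz\'odi's bound of $2^d$ on the fractional illumination number of a symmetric convex body~\cite{naszodi} (see also~\cite{artstein}). We make the estimate at every value of $\|x\|$, and choose $r$ so that the resulting curve is tangent to $(1-2^{-d})\psi$. See Figure~\ref{FIG:norm}.

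\begin{theorem}
\label{THM:norm}
Let $\|\cdot\|$ be any norm on $\real^d$ and let $\psi$ be a gauge. Let $U$ be uniform on $\{u:\|u\|<r\}$, where
\[
r=\frac{d}{2^d-1}\cdot\frac{\psi(a)}{\psi'(a)}.
\]
Then every $X$ independent of $U$ satisfies
\[
\prob(\|X+U\|\geq a)\leq(1-2^{-d})\,\frac{\mean[\psi(\|X\|)]}{\psi(a)}.
\]
\end{theorem}

\begin{proof}
Let $B$ be the open unit ball, $\kappa=1-2^{-d}$, and $s=\|x\|$. Note that $r=d/[(2^d-1)p]\leq1$. If $s\leq1-r$ then $f_U(x)=0$.

If $1-r<s<1+r$, set $\rho=(1+r-s)/2\in(0,r)$ and $z=-(r-\rho)x/s$. Then $\|z\|=r-\rho$ and $\|x+z\|=|s-r+\rho|=1-\rho$. So $z+\rho B$ lies in both $rB$ and $B-x$, and $\prob(\|x+U\|<1)\geq(\rho/r)^d$. Hence for all $s>1-r$,
\begin{equation}
\label{EQN:h}
f_U(x)\leq h(s):=1-\left(\frac{(1+r-s)_+}{2r}\right)^d.
\end{equation}
The function $h$ is concave, with $h(1)=\kappa$ and $h'(1)=d2^{-d}/r=\kappa p$. By~\eqref{EQN:tangent},
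\[
h(s)\leq\kappa(1+p(s-1))\leq\kappa\psi(s),
\]
and Lemma~\ref{LEM:basic} finishes the proof.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=6,yscale=2]
\draw[->] (0,0) -- (1.6,0) node[right] {$s$};
\draw (0,0.04) -- (0,-0.04) node[below] {$0$};
\draw (0.6667,0.04) -- (0.6667,-0.04) node[below] {$1-r$};
\draw (1,0.04) -- (1,-0.04) node[below] {$1$};
\draw (1.3333,0.04) -- (1.3333,-0.04) node[below] {$1+r$};
\draw[thick,blue,dashed] (0,0) -- plot[domain=0.6667:1.3333] (\x,{1-(2-1.5*\x)*(2-1.5*\x)}) -- (1.5,1) node[right] {$h(s)_+$};
\draw[thick,red] plot[domain=0:1.5] (\x,{0.75*\x*\x}) node[right] {$(3/4)s^2$};
\end{tikzpicture}
\caption{The bound on $f_U$ for $d=2$ and $\psi(s)=s^2$, where $r=1/3$.}
\label{FIG:norm}
\end{figure}

When $d=1$, the gauges $s$, $s^2$, and $e^{ts}$ give $r=a$, $a/2$, and $1/t$. The smoothed Markov and Chebyshev inequalities of~\cite{huber} follow at once. For the one-sided Chernoff bound with $t>0$ and any real $a$, apply the theorem to $(X-b)_+$ with tolerance $a-b\geq1/t$. This gives
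\[
\prob(X+U\geq a)\leq(1/2)\mean[e^{t(\max\{X,b\}-a)}],
\]
and the right side tends to $(1/2)\mean[e^{t(X-a)}]$ as $b\to-\infty$. The lower tail follows by using $-X$.

To see when Theorem~\ref{THM:norm} is tight, we use a result of Artstein-Avidan and Slomka~\cite[Theorem 1.10]{artstein}. If a convex body $T=-T$ in $\real^d$ is not a parallelotope, then for some $\lambda<1$ there are finitely many translates $z_i+\lambda T$, with nonnegative weights of sum less than $2^d$, that cover each point of $T$ with total weight at least $1$.

\begin{lemma}
\label{LEM:cube}
Fix a norm on $\real^d$ and a gauge. If the closed unit ball is a parallelotope, then no noise achieves a factor below $1-2^{-d}$. Otherwise some bounded symmetric noise does.
\end{lemma}

\begin{proof}
For a parallelotope, let $X$ be uniform on the $2^d$ vertices. Each vertex has norm $1$ and any two are at distance $2$, so an open unit ball contains at most one of them. Apply Lemma~\ref{LEM:basic} with $q=\kappa=1-2^{-d}$.

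Otherwise $d\geq2$. Take the weighted covering above, choose $i$ with probability proportional to its weight, and let $W=\pm z_i$ with a fair random sign. For some $\eta>0$,
\[
\prob(\|y+W\|\leq\lambda)\geq2^{-d}+\eta\qquad\text{whenever }\|y\|\leq1.
\]
Choose $\theta\in(0,1)$ so that $\|\theta W\|\leq1/2$, and put $\delta=\theta(1-\lambda)$. On the event above, convexity gives $\|y+\theta W\|\leq1-\delta$. So $f_{\theta W}(x)\leq\kappa-\eta$ when $\|x\|<1+\delta$. Also $f_{\theta W}(x)=0$ when $\|x\|<1/2$. Thus the ratio $f_{\theta W}(x)/\psi(\|x\|)$ is at most $1/\psi(1/2)$ for all $x\neq0$, and at most $\kappa-\eta/2$ for $\|x\|$ in some open interval $N$ containing $1$.

Let $U$ be the noise of Theorem~\ref{THM:norm}. Since $d\geq2$, we have $r<1$, and the function $h$ in~\eqref{EQN:h} is strictly concave near $1$. So $h/\psi$ is continuous on $[1-r,\infty)$, is below $\kappa$ except at $1$, and tends to $0$ at infinity. Thus $f_U(x)/\psi(\|x\|)$, which never exceeds $\kappa$, is at most some $\kappa'<\kappa$ when $x\neq0$ and $\|x\|\notin N$.

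Now use $\theta W$ with probability $\epsilon$ and $U$ otherwise. The smoothed indicator of this mixture vanishes at $0$, so the mixture achieves the factor $\max\{\kappa-\epsilon\eta/2,\ \kappa'+\epsilon/\psi(1/2)\}$. This is below $\kappa$ for small $\epsilon>0$.
\end{proof}

Huber observed that the noise can be dropped when $X$ has a decreasing density. For vectors it is enough to compare the density on two shells.

\begin{lemma}
\label{LEM:remove}
Let $U$ be a noise with $\|U\|\leq r$. Suppose $X$ has a density $g$ on $\real^d$ with $g(x)\geq g(y)$ whenever $a-r\leq\|x\|<a\leq\|y\|\leq a+r$. Then
\[
\prob(\|X\|\geq a)\leq\prob(\|X+U\|\geq a).
\]
\end{lemma}

\begin{proof}
Fix $u$ with $\|u\|\leq r$. The sets $B\setminus(B-u)$ and $(B-u)\setminus B$ have equal volume. The first lies in the inner shell and the second in the outer shell. Hence $\prob(X\in B)\geq\prob(X+u\in B)$. Average over $u$.
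\end{proof}

\section{Smoothing in Euclidean space}
\label{SEC:euclid}

For the Euclidean norm it is easiest to start with the lower bound. Let $\Theta$ be uniform on the unit sphere of $\real^d$, and let $F_d(c)=\prob(\Theta_1\leq c)$. If $X$ is spread over a sphere of radius at least $1$, then a unit ball can capture only a cap of that sphere.

\begin{lemma}
\label{LEM:cap}
Let $d\geq1$, $0\leq c<1$, and $R=(1-c^2)^{-1/2}$. Then $\prob(|R\Theta+u|\geq1)\geq F_d(c)$ for every $u\in\real^d$.
\end{lemma}

\begin{proof}
This is clear for $u=0$. Otherwise $|R\Theta+u|<1$ implies
\[
\langle\Theta,-u/|u|\rangle>\frac{R^2-1+|u|^2}{2R|u|}\geq\frac{\sqrt{R^2-1}}{R}=c,
\]
and the inner product has the same distribution as $\Theta_1$.
\end{proof}

The cap is largest when $|u|=\sqrt{R^2-1}$. So the natural candidate for the best noise is uniform on a sphere of that radius, with $R$ chosen to make the lower bound as large as possible. To analyze it, recall that for $d\geq3$ and $|c|<1$,
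\begin{equation}
\label{EQN:density}
F_d'(c)=b_d(1-c^2)^{(d-3)/2},\qquad
b_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\leq\sqrt{\frac{d-1}{2\pi}},
\end{equation}
where the inequality follows from the log-convexity of $\Gamma$. This density is log-concave, and hence so is $F_d$. The main step below is to show that $\log f_U$ is a concave function of $\log|x|$.

\begin{theorem}
\label{THM:euclid}
Let $d\geq3$ and let $\psi$ be a regular gauge. Set
\[
K=\max_{0\leq c<1}\frac{F_d(c)\,\psi(a)}{\psi\big(a/\sqrt{1-c^2}\big)},
\]
and let $c_0$ attain the maximum. Let $U$ be uniform on the sphere of radius $r=ac_0/\sqrt{1-c_0^2}$ about the origin. Then every $X$ independent of $U$ satisfies
\[
\prob(|X+U|\geq a)\leq K\,\frac{\mean[\psi(|X|)]}{\psi(a)}.
\]
No noise achieves a smaller factor.
\end{theorem}

\begin{proof}
Write $F=F_d$, $\ell=F'/F$, and $P(s)=s\psi'(s)/\psi(s)$. The ratio being maximized is continuous and tends to $0$ as $c\to1$, so $c_0$ exists. Put $R=(1-c_0^2)^{-1/2}$, so that $r=c_0R$ and $R^2=1+r^2$. Lemmas~\ref{LEM:basic} and~\ref{LEM:cap} with $X=R\Theta$ show that no factor below $K$ is possible.

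We first bound $r$. The logarithm of the ratio has derivative
\[
\ell(c)-P\big((1-c^2)^{-1/2}\big)\frac{c}{1-c^2},
\]
which is positive at $c=0$. So $c_0>0$ and
\begin{equation}
\label{EQN:critical}
\ell(c_0)=P(R)\frac{c_0}{1-c_0^2}.
\end{equation}
Since $F'$ is nonincreasing on $[0,1)$, we have $c_0F'(c_0)\leq F(c_0)-1/2\leq F(c_0)/2$. Thus $P(R)r^2=c_0\ell(c_0)\leq1/2$. As $P(R)\geq P(1)=p\geq1$, it follows that $r^2\leq1/2$. In particular $f_U(0)=0$.

For $|x|=e^v$, expanding $|x+r\Theta|^2$ gives
\[
f_U(x)=F(\gamma(v)),\qquad \gamma(v)=\frac{e^v-(1-r^2)e^{-v}}{2r}.
\]
The function $\gamma$ increases from $-\infty$ to $\infty$, and
\[
\gamma''=\gamma,\qquad(\gamma')^2=\gamma^2+\frac{1-r^2}{r^2}\geq\gamma^2+1.
\]
On the interval $I$ where $|\gamma|<1$, let $L(v)=\log F(\gamma(v))$. By~\eqref{EQN:density}, $\ell'=-\ell w$, where
\[
w(c)=\ell(c)+\frac{(d-3)c}{1-c^2}.
\]
Log-concavity of $F$ says that $w\geq0$. Now
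\[
L''=\ell(\gamma)\left[\gamma-w(\gamma)(\gamma')^2\right].
\]
The bracket is nonpositive when $\gamma\leq0$. Suppose $0<\gamma<1$. If $d\geq4$, then $w(\gamma)\geq\gamma$ and $(\gamma')^2\geq1$. If $d=3$, then $w(\gamma)=1/(1+\gamma)$, so $w(\gamma)(\gamma')^2\geq(1+\gamma^2)/(1+\gamma)\geq\gamma$. In both cases the bracket is again nonpositive, so $L$ is concave on $I$.

Compare $L$ with $M(v)=\log[K\psi(e^v)]$, which is convex because $M'(v)=P(e^v)$ is nondecreasing. At $v_0=\log R$,
\[
\gamma(v_0)=\frac rR=c_0,\qquad\gamma'(v_0)=\frac1{rR}=\frac{1-c_0^2}{c_0}.
\]
Hence $L(v_0)=M(v_0)$ by the definition of $K$, and $L'(v_0)=P(R)=M'(v_0)$ by~\eqref{EQN:critical}. The common tangent line lies above $L$ and below $M$, so $f_U(x)\leq K\psi(|x|)$ for $v\in I$.

To the left of $I$ we have $f_U=0$. At the right endpoint of $I$, continuity gives $K\psi\geq1$, and this persists to the right because $\psi$ increases. So the pointwise bound holds everywhere, and Lemma~\ref{LEM:basic} applies.
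\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=6,yscale=2.4]
\draw[->] (0,0) -- (1.65,0) node[right] {$|x|$};
\draw (0,0.03) -- (0,-0.03) node[below] {$0$};
\draw (0.6464,0.03) -- (0.6464,-0.03) node[below] {$1-r$};
\draw (1.0607,0.03) -- (1.0607,-0.03) node[below] {$R$};
\draw (1.3536,0.03) -- (1.3536,-0.03) node[below] {$1+r$};
\draw[thick,blue,dashed] (0,0) -- plot[domain=0.6464:1.3536] (\x,{((\x+0.35355)*(\x+0.35355)-1)/(1.41421*\x)}) -- (1.55,1) node[right] {$f_U(x)$};
\draw[thick,red] plot[domain=0:1.55] (\x,{0.59259*\x*\x}) node[right] {$(16/27)|x|^2$};
\end{tikzpicture}
\caption{Optimal smoothing for Chebyshev's inequality in $\real^3$. The curves touch at $R=3/\sqrt8$, outside the unit ball.}
\label{FIG:euclid}
\end{figure}

For example, $F_3(c)=(1+c)/2$, and for $\psi(s)=s^p$ equation~\eqref{EQN:critical} gives $c_0=1/(p+1)$. So the sharp smoothed Markov and Chebyshev inequalities in $\real^3$ are
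\begin{align*}
\prob\left(\left|X+\frac{a}{\sqrt3}\Theta\right|\geq a\right)&\leq\frac{3\sqrt3}{8}\cdot\frac{\mean[|X|]}{a},\\
\prob\left(\left|X+\frac{a}{\sqrt8}\Theta-\mean[X]\right|\geq a\right)&\leq\frac{16}{27}\cdot\frac{\var(X)}{a^2}.
\end{align*}
See Figure~\ref{FIG:euclid}. A steeper gauge brings the factor closer to $1/2$ in any dimension.

\begin{lemma}
\label{LEM:chernoff}
The factor in Theorem~\ref{THM:euclid} satisfies $1/2<K\leq(1/2)\exp((d-1)/(\pi p))$. In particular, for $d\geq3$ and $ta\geq1$, the noise for the gauge $e^{ts}$ gives
\[
\prob(|X+U|\geq a)\leq\frac12\exp\left(\frac{d-1}{\pi ta}\right)\mean[e^{t|X|}]\,e^{-ta}.
\]
\end{lemma}

\begin{proof}
The ratio defining $K$ equals $1/2$ at $c=0$, which is not a maximizer. By~\eqref{EQN:density}, $F_d(c)\leq1/2+b_dc\leq(1/2)e^{2b_dc}$ for $c\geq0$. Regularity gives $\psi(s)\geq s^p$ for $s\geq1$, so $\psi((1-c^2)^{-1/2})\geq e^{pc^2/2}$. Finally,
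\[
2b_dc-pc^2/2\leq2b_d^2/p\leq(d-1)/(\pi p).\qedhere
\]
\end{proof}

For Chebyshev's inequality, $K$ is the constant $C_d$ of~\eqref{EQN:Cd}. One might hope to do better by letting the noise depend on the observed value of $X$, but this does not help.

\begin{lemma}
\label{LEM:estimator}
Let $d\geq3$. Suppose $\hat\mu$ is generated from $X$ by a fixed Markov kernel on $\real^d$, and that $\prob(|\hat\mu-\mean[X]|\geq a)\leq C\,\var(X)/a^2$ for every $X$ with finite variance. Then $C\geq C_d$.
\end{lemma}

\begin{proof}
Let $U$ have the distribution that the kernel assigns to the observation $0$. Fix $x$, and let $X$ equal $0$ with probability $\eta\in(0,1)$ and $-x/(1-\eta)$ otherwise. Then $\mean[X]=-x$ and $\var(X)=\eta|x|^2/(1-\eta)$, so $\eta f_U(x)\leq C\eta|x|^2/(1-\eta)$. Divide by $\eta$ and let $\eta\to0$. This shows that $U$ achieves the factor $C$, so Theorem~\ref{THM:euclid} gives $C\geq C_d$.
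\end{proof}

Theorem~\ref{THM:euclid} also has a consequence in which no noise appears. Some value of $U$ does at least as well as the average, so for $d\geq3$,
\[
\sup_{z\in\real^d}\prob(|X-z|<a)\geq1-C_d\,\var(X)/a^2.
\]
By Lemma~\ref{LEM:cap}, the constant is the best possible. The corresponding bound on the line is part of L\'evy's concentration-variance inequality (see~\cite{foley}).

The proof of Theorem~\ref{THM:euclid} does not cover $d=2$, where the density of $\Theta_1$ increases on $[0,1)$. In that case Lemma~\ref{LEM:cap} with $c=\sin(\pi/12)$ shows that the Chebyshev factor is at least $7(2+\sqrt3)/48>0.544$. Projecting the three-dimensional noise onto the plane achieves $16/27<0.593$, since projection does not increase length.

Under the hypothesis of Lemma~\ref{LEM:remove}, the bound of Theorem~\ref{THM:euclid} holds for $X$ itself. Take a standard normal vector $Z$ in $\real^3$. Chebyshev's inequality gives $\prob(|Z|\geq2)\leq3/4$, and the factor $16/27$ lowers this to $4/9$. The true value is about $0.261$.

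\section{Smoothing in Hilbert space}
\label{SEC:hilbert}

As Lemma~\ref{LEM:two} below shows, $C_d\to1$. So a gain that does not depend on the dimension has to favor some directions over others. In this section the space is $\real^d$ or $\ell^2$, with orthonormal basis $e_1,e_2,\ldots$. The simplest choice is to add Huber's noise along $e_1$ alone.

\begin{lemma}
\label{LEM:one}
Let $U=Ve_1$ with $V$ uniform on $[-a/2,a/2]$. Then every $X$ independent of $U$ satisfies
\[
\prob(|X+U|\geq a)\leq\mean\left[|X|^2-X_1^2/2\right]/a^2.
\]
\end{lemma}

\begin{proof}
We need $1-f_U(x)\geq1-|x|^2+x_1^2/2$. This is trivial unless $1-\sum_{i\geq2}x_i^2=b^2$ for some $b\in(0,1]$. In that case, with $y=|x_1|$,
\[
1-f_U(x)=\prob(|y+V|<b)\geq\min\{1,\ 2b,\ b+1/2-y\}\geq b-y^2/2\geq b^2-y^2/2.\qedhere
\]
\end{proof}

It is possible to gain in every coordinate at once. The difficult points $x$ lie just outside the unit ball. To bring a point at distance about $(\log n)/n$ back inside, we use Gaussian noise in the first $n$ coordinates. This only has to succeed with probability about $(\log n)/n$, which leaves room to mix over many values of $n$. Perturbing only the long axes is an idea familiar from covering ellipsoids by balls (see for instance~\cite{dumer}).

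\begin{theorem}
\label{THM:hilbert}
Let $0<\alpha<2$ and let $\psi$ be a gauge. There is a positive integer $m$, not depending on the dimension, and a symmetric noise $U$ with $|U|\leq a/2$, such that every $X$ independent of $U$ satisfies
\[
\prob(|X+U|\geq a)\leq\frac{\mean[\psi(|X|_*)]}{\psi(a)},\qquad\text{where}\quad
|x|_*^2=\sum_i\left(1-\frac{\alpha}{i+m}\right)x_i^2.
\]
For $\psi(s)=s^2$, the integer $m$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Fix $\beta$ and $\nu$ with $\alpha<\beta<\nu<2$, and put $\delta=\psi(1/4)\in(0,1)$. Let $m\geq3$ and $\epsilon_i=\alpha/(i+m)$. Then $\epsilon_i\leq1/2$, so $|x|_*^2\geq|x|^2/2$. With $Z_1,Z_2,\ldots$ independent standard normals, set
\[
n_j=e^{\sqrt j},\qquad W_j=\sum_{i\leq n_j}\sqrt{\epsilon_i/n_j}\;Z_ie_i\qquad(j\geq1).
\]
In $\real^d$, all sums over $i$ stop at $d$. Independently of the $Z_i$, let $W=W_j$ with probability $\delta/(2j^2)$ for each $j$, and let $W=0$ otherwise. These probabilities sum to less than $\delta$. Finally, let $U=W$ if $|W|\leq1/2$, and $U=0$ if not.

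We show that $f_U(x)\leq\psi(|x|_*)$ for all $x$ once $m$ is large. If $|x|<1/2$, then $f_U(x)=0$. If $1/2\leq|x|<1$, then $f_U(x)\leq\prob(U\neq0)\leq\psi(1/4)\leq\psi(|x|_*)$. If $|x|_*\geq1$, there is nothing to prove. So assume $|x|_*<1\leq|x|$, and let
\[
G=|x|^2-|x|_*^2=\sum_i\epsilon_ix_i^2.
\]
Then $|x|^2<2$ and $0<G\leq2\epsilon_1$. By~\eqref{EQN:tangent}, $1-\psi(|x|_*)\leq p(1-|x|_*)\leq p(1-|x|_*^2)\leq pG$. It therefore suffices to prove
\begin{equation}
\label{EQN:goal}
\prob(|x+U|<1)\geq pG.
\end{equation}

The numbers $\tau_j=\nu(\log n_j)/n_j$ decrease to $0$, and $\tau_{j+1}/\tau_j\to1$. For large $m$ there is a $j$ with $\tau_{j+1}<G\leq\tau_j$. Write $n=n_j$ and $\tau=\tau_j$. Since $\tau_{j+1}<2\epsilon_1$, we have $n\to\infty$ as $m\to\infty$, uniformly in $x$ and in the dimension. Every $o(\cdot)$ below has the same uniformity. The terms of $G$ with $i>n$ sum to at most $4/n=o(\tau)$, so
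\[
G':=\sum_{i\leq n}\epsilon_ix_i^2=(1+o(1))\tau.
\]

Write $W_j=DZ$, where $Z=\sum_{i\leq n}Z_ie_i$ and $D$ is diagonal, with entries $\sqrt{\epsilon_i/n}$ for $i\leq n$ and $0$ afterwards. Put $y=Dx$, so that $|y|^2=G'/n$. Decompose $Z=-\xi y/|y|+Z'$, where $Z'$ is orthogonal to $y$. Then $\xi$ is standard normal and independent of $Z'$, and $\langle x,W_j\rangle=-\xi|y|$. Also
\[
\mean[|DZ'|^2]\leq\mean[|DZ|^2]=\frac1n\sum_{i\leq n}\epsilon_i\leq\frac{\alpha\log(1+n/m)}{n}\leq\frac{\alpha\log n}{n}.
\]
Let $A=\tau/|y|$, so that $A^2=n\tau^2/G'=(\nu+o(1))\log n$. Consider the event
\[
E=\{A\leq\xi\leq A+1\}\cap\{|DZ'|^2\leq\beta(\log n)/n\}.
\]
By independence and Markov's inequality,
\[
\prob(E)\geq\frac{e^{-(A+1)^2/2}}{\sqrt{2\pi}}\left(1-\frac\alpha\beta\right)=n^{-\nu/2+o(1)}.
\]
On $E$ we have $\langle x,W_j\rangle\leq-\tau$. Since $\epsilon_1\to0$, for large $m$ we also have on $E$ that
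\[
|W_j|\leq(A+1)\sqrt{\frac{\epsilon_1}{n}}+\sqrt{\frac{\beta\log n}{n}}
=\big(\sqrt\beta+o(1)\big)\sqrt{\frac{\log n}{n}}\leq\sqrt\tau\leq\frac12.
\]
So if $E$ occurs and the index $j$ is selected, then $U=W_j$ and
\[
|x+U|^2\leq|x|^2-2\tau+\tau\leq|x|^2-G=|x|_*^2<1.
\]
As $j=(\log n)^2$, this shows that
\[
\prob(|x+U|<1)\geq\frac{\delta}{2(\log n)^4}\,n^{-\nu/2+o(1)}.
\]
Because $\nu<2$, the right side exceeds $p\nu(\log n)/n=p\tau\geq pG$ for large $m$. This proves~\eqref{EQN:goal}. The choice of $m$ depends only on $\alpha$, $p$, and $\delta$, and for $\psi(s)=s^2$ we have $p=2$ and $\delta=1/16$.
\end{proof}

The range of $\alpha$ cannot be extended, even to its endpoint.

\begin{lemma}
\label{LEM:two}
For $\psi(s)=s^2$ and $\alpha\geq2$, there is no $m$ for which the conclusion of Theorem~\ref{THM:hilbert} holds in every dimension. Also $1-C_d\sim2(\log d)/d$ as $d\to\infty$.
\end{lemma}

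\begin{proof}
Suppose the conclusion holds in $\real^d$ for some $\alpha$ and $m$. Apply it to the vector $R\Theta$ of Lemma~\ref{LEM:cap}, whose coordinates have second moment $R^2/d$. Maximizing over $c$ gives
\begin{equation}
\label{EQN:lowerCd}
d(1-C_d)\geq\sum_{i\leq d}\frac{\alpha}{i+m}=\alpha\log d-O(1).
\end{equation}
On the other hand, for $d\geq3$ and $0<c<1$, equation~\eqref{EQN:density} gives
\[
1-F_d(c)\leq\frac{b_d}{c}\int_c^1u(1-u^2)^{(d-3)/2}\,du\leq\frac{e^{-(d-1)c^2/2}}{c\sqrt{2\pi(d-1)}}.
\]
For large $d$, choose $(d-1)c^2=2\log d-\log\log d$. The right side is then $O(1/d)$, so
\[
d(1-C_d)\leq dc^2+d(1-F_d(c))\leq2\log d-\log\log d+O(1).
\]
This contradicts~\eqref{EQN:lowerCd} if $\alpha\geq2$. By Theorem~\ref{THM:hilbert},~\eqref{EQN:lowerCd} does hold for every $\alpha<2$, which gives the asymptotic formula.
\end{proof}

Now suppose that the covariance $\Sigma$ is known, so the noise may be tailored to it. Chebyshev's bound is $\tr(\Sigma)/a^2$. Define the \emph{saving} $S$ by
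\[
\inf_U\ \sup_X\ \prob(|X+U-\mean[X]|\geq a)=\frac{\tr(\Sigma)-S}{a^2},
\]
where the infimum is over all noise distributions and the supremum is over all $X$ with covariance $\Sigma$. Theorem~\ref{THM:hilbert} bounds $S$ from below, and a mixture of spheres of different dimensions bounds it from above.

\begin{theorem}
\label{THM:covariance}
Let $\Sigma$ have eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ with $0<\tr(\Sigma)\leq a^2$, and put $\Lambda=\sum_i\lambda_i/i$. For $0<\alpha<2$, let $m=m(\alpha)$ be the integer of Theorem~\ref{THM:hilbert} for $\psi(s)=s^2$. Then
\[
\max\left\{\frac{\lambda_1}{2},\ \sum_i\frac{\alpha\lambda_i}{i+m}\right\}\leq S\leq2\Lambda.
\]
In particular, $S/\Lambda$ is bounded below by a positive absolute constant, and $S/\Lambda\to2$ as $\Lambda/\lambda_1\to\infty$.
\end{theorem}

\begin{proof}
Let $e_1,e_2,\ldots$ be orthonormal eigenvectors for the positive eigenvalues, and set $\lambda_i=0$ beyond the rank of $\Sigma$. The vector $X-\mean[X]$ lies almost surely in the closed span of the $e_i$, and its $i$th coordinate has second moment $\lambda_i$. Lemma~\ref{LEM:one} and Theorem~\ref{THM:hilbert} give the lower bound on $S$.

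For the upper bound we need the standard estimate $1-F_k(c)\leq e^{-kc^2/2}$ for $c\geq0$. To verify it, let $Z$ be standard normal in $\real^k$. Then $\Theta=Z/|Z|$ is independent of $|Z|$, so $\mean[\Theta_1^{2j}]=\mean[Z_1^{2j}]/\mean[|Z|^{2j}]\leq\mean[Z_1^{2j}]/k^j$. Hence $\mean[e^{t\Theta_1}]\leq e^{t^2/(2k)}$, and Chernoff's bound gives the estimate.

Set $c_k^2=2(\log k)/k<1$ and $R_k=(1-c_k^2)^{-1/2}$, so that $F_k(c_k)\geq1-1/k$. With probability
\[
q_k=k(\lambda_k-\lambda_{k+1})/R_k^2,
\]
let $X$ be uniform on the sphere of radius $R_k$ in the span of $e_1,\ldots,e_k$. With the remaining probability let $X=0$. This is possible because $\sum_kq_k\leq\sum_kk(\lambda_k-\lambda_{k+1})=\tr(\Sigma)\leq1$. The coordinates of $X$ have mean $0$ and are uncorrelated, and $\mean[X_i^2]=\sum_{k\geq i}(\lambda_k-\lambda_{k+1})=\lambda_i$. So $X$ has covariance $\Sigma$.

Fix any vector $u$. On the $k$th sphere, projecting $u$ onto the span of $e_1,\ldots,e_k$ can only decrease $|X+u|$, so Lemma~\ref{LEM:cap} applies. Write $H_k=\sum_{i\leq k}1/i$, and recall that $H_k\geq\log k+1/2$. Then
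\begin{align*}
\prob(|X+u|\geq1)&\geq\sum_k(\lambda_k-\lambda_{k+1})\,k(1-c_k^2)(1-1/k)\\
&\geq\sum_k(\lambda_k-\lambda_{k+1})(k-2\log k-1)\\
&\geq\sum_k(\lambda_k-\lambda_{k+1})(k-2H_k)=\tr(\Sigma)-2\Lambda.
\end{align*}
Averaging over $u$ gives $S\leq2\Lambda$.

For the last two claims, taking $\alpha=1$ gives $S\geq\Lambda/(m(1)+1)$. Since $\sum_{i\geq1}[1/i-1/(i+m)]=H_m$, we also have $S\geq\alpha(\Lambda-H_{m(\alpha)}\lambda_1)$ for every $\alpha<2$. Let $\Lambda/\lambda_1\to\infty$ and then $\alpha\to2$.
\end{proof}

For example, suppose $\lambda_i=1/\log(i+1)$ for $i\leq d$ and $\lambda_i=0$ afterwards. Lemma~\ref{LEM:one}, which smooths only the leading direction, guarantees a saving of $1/(2\log2)$ for every $d$. The best noise saves $(2+o(1))\log\log d$.

\begin{thebibliography}{9}

\bibitem{artstein}
S.~Artstein-Avidan and B.~A. Slomka.
On weighted covering numbers and the Levi--Hadwiger conjecture.
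arXiv:1310.7892, 2013.

\bibitem{dumer}
I.~Dumer, M.~S. Pinsker, and V.~V. Prelov.
On coverings of ellipsoids in Euclidean spaces.
\emph{IEEE Trans. Inform. Theory}, 50:2348--2356, 2004.

\bibitem{foley}
R.~D. Foley, T.~P. Hill, and M.~C. Spruill.
A generalization of L\'evy's concentration-variance inequality.
\emph{Probab. Theory Related Fields}, 86:53--62, 1990.

\bibitem{huber}
M.~Huber.
Halving the bounds for the Markov, Chebyshev, and Chernoff inequalities using smoothing.
\emph{Amer. Math. Monthly}, 126, 2019. arXiv:1803.06361.

\bibitem{malekian}
R.~Malekian and A.~Ramdas.
Matrix concentration: order versus anti-order.
arXiv:2408.05998, 2024.

\bibitem{naszodi}
M.~Nasz\'odi.
Fractional illumination of convex bodies.
\emph{Contrib. Discrete Math.}, 4(2):83--88, 2009.

\bibitem{ramdasmanole}
A.~Ramdas and T.~Manole.
Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities.
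arXiv:2304.02611, 2023.

\bibitem{wangramdas}
H.~Wang and A.~Ramdas.
Positive semidefinite matrix supermartingales.
arXiv:2401.15567, 2024.

\end{thebibliography}

\end{document}
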